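# A square-root law for almost uniform shield formations on curved surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents must form a triangulated shield on a smooth, compact, connected, oriented surface in $\mathbb R^3$, with link lengths $d_{ij}$ close to a common value $d$. We measure the distortion by $\sum(d_{ij}^2/d^2-1)^2$, the normalized potential of distance-based formation control. If the Gaussian curvature is not identically zero, we prove that the least distortion has exact order $\sqrt N$ for large $N$. This order is attained by a Delaunay triangulation with exactly $N$ nodes. Every triangulation that attains it, and whose triangles have uniformly controlled size and shape, has of order $\sqrt N$ interior nodes of degree other than six. A fixed fraction of these defects must gather in clusters. On a closed surface of area $A$, we deduce that the optimal quadratic coverage cost is $\frac{5}{18\sqrt3}A^2/N+\Theta(N^{-3/2})$, and that every optimal configuration has $\Theta(\sqrt N)$ non-hexagonal Voronoi cells. The implied constants depend on the surface and are not computed.

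## 1. Introduction

Many tasks assigned to a team of robots begin with spreading the team evenly over a region. In distance-based formation control, a designer chooses a graph and target lengths, and the agents descend a potential that penalizes the length errors [2]. In coverage control, the agents minimize the mean squared distance from a point of the region to the nearest agent [3]. In the plane, the triangular lattice suits both purposes.

Guinaldo, Sánchez-Moreno, Zaragoza and Mañas-Álvarez [1] consider aerial vehicles that form a *shield* on a quadric. They compute a common spacing from the area by treating all triangles as equilateral. They then place the agents in rings and replace the common spacing by the lengths actually obtained. The result is called *almost uniform*, but its distance from uniformity is not estimated. It is natural to ask how uniform a shield can be, and what the graph of a best one looks like.

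For the coverage cost, the leading term is known. Fejes Tóth [4] proved that regular hexagons are optimal in the plane. Gruber [5, 6] showed that optimal configurations on surfaces are asymptotically hexagonal, so that only $o(N)$ cells are irregular. Quantitative planar estimates were given by Bourne, Peletier and Theil [7]. Colin de Verdière and Marin [8] constructed triangulations of surfaces with nearly equal angles, without asking for equal lengths.

Physics predicts more. Euler's formula forces only twelve pentagons on a sphere. However, continuum models, simulations and experiments indicate that a large curved crystal contains of order $\sqrt N$ further defects, arranged in chains called scars [9–12]. A recent construction for the logarithmic energy on the sphere also works with strained lattices and their defects [13]. On the rigorous side, curvature prevents a defect-free elastic body from being unstrained [14], and curved surfaces can be approximated by flat ones with dislocations [15]. The Read–Shockley law for planar grain boundaries [16] has been derived from an elastic model [17].

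In this paper we determine the price of curvature. For a fixed surface that is not flat, and for all large $N$, we prove the following.

- The least distortion of an $N$-node shield is of order $\sqrt N$ (Theorems 1 and 2). Thus the best root-mean-square relative error of the squared link lengths is of order $N^{-1/4}$.
- If the triangles have controlled size and shape, the distortion $E$ and the number $M$ of defects satisfy $E(M+1)\ge cN$ (Theorem 2). When also $E=O(\sqrt N)$, a fixed fraction of the defects lie in clusters of any prescribed cardinality (Theorem 3).
- On a closed surface, the optimal coverage cost exceeds its hexagonal value by a term of exact order $N^{-3/2}$, and every minimizer has of order $\sqrt N$ non-hexagonal cells (Theorem 4).

To our knowledge, these statements are new even for the round sphere. The construction uses the walls of Read and Shockley [16, 17], and it orients the grains along a dyadic tree, a device from branched transport [18]. The lower bounds combine geometric rigidity [19, 20] with holonomy. Bounding the variation of a lattice orientation by rigidity is an idea of Lauteri and Luckhaus [17]. The additional step here is to measure the holonomy along the level curves of a Whitney extension, which avoids a logarithmic loss.

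Section 2 collects the background and Section 3 states the problem. Section 4 builds the shield, Section 5 gives the lower bounds, and Section 6 treats coverage. Section 7 concludes, and the longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Differential geometry

Throughout, $\mathcal S\subset\mathbb R^3$ is a smooth, compact, connected, oriented surface, possibly with smooth boundary. Its area is $A$ and its Gaussian curvature is $K$. We regard it as part of an abstract closed Riemannian surface $\tilde{\mathcal S}$, with distance $\operatorname{dist}$ and discs $B(x,r)$.

The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ refer to positive constants that depend only on $\mathcal S$, unless stated otherwise. We put $\omega=e^{i\pi/3}$ and $\Lambda=\mathbb Z+\omega\mathbb Z$.

A *frame* at $x$ is an orientation-preserving linear isometry $a:T_x\tilde{\mathcal S}\to\mathbb C$. Frames are the unit vectors of a Hermitian line bundle, which carries the Levi-Civita connection $\nabla$. We use three standard facts.

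**(G1)** In normal coordinates on a small disc of radius $r$, the metric is Euclidean and geodesics have constant velocity, both up to a relative error $O(r^2)$. For points of $\mathcal S$ in the disc, geodesic and Euclidean distances in $\mathbb R^3$ agree to the same accuracy.

**(G2)** Extend a frame $a$ at $x$ by radial parallel transport. On $B(x,r)$, the extension has covariant derivative $O(r)$. It differs by $O(r^2)$ from the derivative of $a\circ\exp_x^{-1}$.

**(G3)** Parallel transport around the boundary of a topological disc is a rotation by the integral of $K$ over the disc. Along any closed path of length $r$, the rotation angle is $O(r^2)$.

### 2.2. Delaunay triangulation

Let $P\subset\tilde{\mathcal S}$ be a finite set of nodes with small covering radius. Two nodes are *neighbors* if their Voronoi cells share a point that lies in no third cell. Let $n_p$ be the number of neighbors of $p$. The cell of $p$ is *hexagonal* if $n_p=6$.

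At a point common to three cells, the three distance functions have distinct unit gradients. Such points are therefore isolated. An arbitrarily small perturbation makes $P$ *generic*, meaning that no point lies in four cells. A sufficiently small perturbation preserves all pairs of neighbors.

If $P$ is generic and its covering radius is below a constant depending on $\tilde{\mathcal S}$, the shortest geodesics between neighbors triangulate $\tilde{\mathcal S}$. The vertices of each triangle lie on a geodesic circle with no node inside [21, 22]. This is the *Delaunay triangulation*. Applying Euler's formula after a perturbation gives, whether or not $P$ is generic,

$$\sum_p(n_p-6)\le-6\chi(\tilde{\mathcal S}),\tag{1}$$

with equality in the generic case.

### 2.3. Geometric rigidity

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Let $F\in L^2(\Omega;\mathbb R^{2\times2})$ have a curl that is a finite measure. Then there is a rotation $R$ with

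$$\|F-R\|_{L^2(\Omega)}\le C_\Omega\Big(\|\operatorname{dist}(F,SO(2))\|_{L^2(\Omega)}+|\operatorname{curl}F|(\Omega)\Big).\tag{2}$$

This is due to Friesecke, James and Müller [19] for gradients, and to Müller, Scardia and Zeppieri [20] in general. The constant does not change when $\Omega$ is rescaled.

## 3. Problem description

### 3.1. Shield model

**Definition 1.** A *shield* is a triangulation of $\mathcal S$ with nodes $p_1,\dots,p_N$, whose interior edges are shortest geodesics and whose boundary edges are arcs of $\partial\mathcal S$. Every triangle has diameter below a small fixed constant depending on $\mathcal S$. A *defect* is an interior node whose degree is not six, and $M$ is the number of defects.

The nominal spacing is

$$d=\Big(\frac{2A}{\sqrt3\,N}\Big)^{1/2}.$$

It agrees with the value computed in [1] up to a factor $1+O(N^{-1/2})$. The length of a link is $d_{ij}=\|p_i-p_j\|$.

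**Definition 2.** Let $\beta\ge2$. A triangle is *$\beta$-regular* if its link lengths lie in $[d/\beta,\beta d]$ and its angles are at least $1/\beta$ radians. A shield is $\beta$-regular if all its triangles are.

### 3.2. Distortion and coverage

The *distortion* of a shield with edge set $\mathcal E$ is

$$E=\sum_{ij\in\mathcal E}\Big(\frac{d_{ij}^2}{d^2}-1\Big)^2.$$

If the agents lie on the surface and all target distances equal $d$, the potential of [1] is $\kappa_1d^4E/4$.

The *coverage cost* of a set $P$ is

$$H(P)=\int_{\mathcal S}\operatorname{dist}(x,P)^2\,dx,$$

and $H_N$ is its minimum over sets of $N$ points.

### 3.3. Problem statement

**Problem 1.** *Given $\mathcal S$, determine as $N\to\infty$: I) the order of the least distortion of an $N$-node shield; II) the number of defects needed to reach that order; III) the corresponding quantities for the coverage cost.*

## 4. Shield building

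This section assumes nothing about $K$. We first construct a map $Y_h$ with values in the torus $\mathbb C/h\Lambda$ that is nearly a local isometry. Its zeros will provide most of the nodes.

### 4.1. Grains and walls

Cut $\mathcal S$ into finitely many *patches*, each a smoothly embedded copy of $[0,1]^2$. For instance, divide each triangle of a smooth triangulation into three quadrilaterals. Squares and segments below refer to patch coordinates.

Let $h$ be small, and choose $n$ so that $\ell=2^{-n}\in(h^{1/4}/2,h^{1/4}]$. The dyadic squares of side $\ell$ are the *grains*. A side shared by two grains of the same patch is a *wall*. It has *level* $k$ if the smallest dyadic square containing both grains has side $2^{-k}$. Thus $0\le k<n$, and the walls of level $k$ in one patch have total length $2^{k+1}$.

Choose a frame at the center of each patch. Transport it recursively from the center of each dyadic square to the centers of its four children, along segments. This gives a frame $a_Q$ at the center $c_Q$ of each grain $Q$. Put

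$$y_Q=a_Q\circ\exp_{c_Q}^{-1}.$$

Suppose that $Q$ and $Q'$ share a wall of level $k$. The tree path from $c_Q$ to $c_{Q'}$, closed by a segment, has length $O(2^{-k})$. By (G2) and (G3),

$$|Dy_Q-Dy_{Q'}|\lesssim4^{-k}\quad\text{on }Q\cup Q'.\tag{3}$$

For this wall put $w=4^kh$, so that $h\le w\le h^{1/2}$. Leave out a segment of length $2h^{1/2}$ at each end of the wall. Along the rest, place inside $Q$ a row of squares of side $w$, as many as fit. We call them *tiles*. Each wall receives one row, and different rows are disjoint.

By (3), the mismatch $m=y_{Q'}-y_Q$ satisfies $|Dm|\lesssim h/w$. At each tile corner $v$ on the wall, choose a point $\lambda_v\in h\Lambda$ nearest to $m(v)$. On the boundary of a tile $\tau$, define $f$ with values in $\mathbb C/h\Lambda$ as follows:

- on the side contained in the wall, $f=m$;
- on the opposite side, $f=0$;
- on the transversal side ending at $v$, $f$ runs linearly from $0$ to $m(v)-\lambda_v$.

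This map is continuous modulo $h\Lambda$, with Lipschitz constant $O(h/w)$. Extend it to be constant along the rays from the center $c_\tau$ of the tile. Then

$$|Df(x)|\lesssim h/\operatorname{dist}(x,c_\tau).\tag{4}$$

In each grain $Q$, set $Y_h=y_Q+f$ on the tiles and $Y_h=y_Q$ elsewhere, modulo $h\Lambda$. Let $\Sigma_h$ consist of the patch boundaries, the tile centers, the two end sides of every row, and the parts of walls not bordered by tiles. The definitions match across all other interfaces, so $Y_h$ is locally Lipschitz off $\Sigma_h$.

For $x\in\mathcal S$ with $\operatorname{dist}(x,\Sigma_h)\ge10h$, put

$$\sigma(x)=h^{1/2}+\max_\tau\frac{h}{\operatorname{dist}(x,c_\tau)}.$$

The maximum is over the tiles that meet $B(x,5h)$, and is zero if there are none.

**Lemma 1.** *The following hold for small $h$.*

1. *The set $\Sigma_h$ can be covered by $O(1/h)$ discs of radius $h$.*
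2. *Wherever $\sigma(x)$ is defined, there are normal coordinates at $x$ in which $|DY_h-I|\lesssim\sigma(x)$ almost everywhere on $B(x,5h)$.*
3. *The sum of $\sigma^2$ over any $h/2$-separated subset of its domain is $O(1/h)$.*

*Proof.* There are $O(2^k/w)=O(2^{-k}/h)$ tiles of level $k$, hence $O(1/h)$ tiles in all. There are $O(h^{-1/2})$ walls, and each contributes to $\Sigma_h$ a bounded number of segments of length $O(h^{1/2})$. This proves 1.

On a grain, $Dy_Q$ is within $O(\ell^2)=O(h^{1/2})$ of a nearly parallel frame, by (G2). The contribution of the tiles is bounded by (4). If $B(x,5h)$ crosses a wall, it meets a tile $\tau$ of that wall. Then $\operatorname{dist}(x,c_\tau)\lesssim w$, so the jump in (3) is $O(h/w)=O(\sigma(x))$. This proves 2.

The term $h^{1/2}$ contributes $O(h^{-2}\cdot h)$ to the sum in 3. A tile of level $k$ only affects points at distance between $10h$ and $Cw$ from its center. Summing over dyadic annuli, it contributes $O(1+\log(w/h))=O(1+k)$. The total is at most a constant times

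$$\frac1h+\frac1h\sum_{k\ge0}(1+k)2^{-k}\lesssim\frac1h.\qquad\square$$

**Remark 1.** The tree is what removes the logarithm. Frames sampled from a fixed smooth field would give mismatches of order $\ell$ on typical walls, and the same estimate would give only $h^{-1}\log(1/h)$. The tree concentrates most of the tiles on a few walls, where they are small.

### 4.2. Nodes and links

**Definition 3.** The *deviation* $\varepsilon_p$ of a node $p$ from spacing $h$ is the least $\varepsilon\le1/100$ with the following property: $p$ has exactly six neighbors, and in suitable normal coordinates at $p$ they lie within $\varepsilon h$ of $h,h\omega,\dots,h\omega^5$, respectively. If there is no such $\varepsilon$, or if $p$ is within $2h$ of $\partial\mathcal S$, we put $\varepsilon_p=1$. Unless stated otherwise, $h=d$.

Suppose that the separation and the covering radius of $P$ are both comparable to $d$. Its Delaunay edges then have length $O(d)$, and the degrees are bounded. By (G1),

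$$E\lesssim1+\sum_p\varepsilon_p^2.\tag{5}$$

**Theorem 1.** *For all large $N$ there is a $4$-regular Delaunay shield on $\mathcal S$ with exactly $N$ nodes, separation at least $d/2$ and covering radius at most $d$, such that*

$$\sum_p\varepsilon_p^2\le C\sqrt N,\qquad E\le C\sqrt N.$$

*Proof.* *Step 1: nodes at a given spacing.* Fix a large constant $L$, and let $h=(1+o(1))d$. Take the zeros of $Y_h$ at distance at least $Ld$ from $\Sigma_h$. Add equally spaced nodes on each boundary curve, with gaps $(1+O(d))d$.

At distance at least $Ld$ from $\Sigma_h$ we have $\sigma\le h^{1/2}+2/L$. By Lemma 1, a lift of $Y_h$ to $B(x,5h)$ differs from an isometry by a map with Lipschitz constant $O(\sigma(x))$. For large $L$ this lift is injective, and its image contains a disc of radius $4h$ about the image of $x$. So the zeros near $x$ form a copy of $h\Lambda$, up to displacements $O(\sigma(x)h)$.

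The nodes chosen so far are therefore $0.9d$-separated. Every point at distance at least $(L+1)d$ from $\Sigma_h$ is within $0.6d$ of one of them. Complete them to a maximal $0.9d$-separated subset $P$ of $\mathcal S$.

Only $O(1/d)$ nodes lie within $(L+5)d$ of $\Sigma_h$, and these include all the added nodes. Every other node has deviation $O(\sigma(p))$ from spacing $h$. Hence the squared deviations from spacing $h$ sum to $O(1/d)$.

The cell of $p$ in $\mathcal S$ has area $\frac{\sqrt3}2h^2(1+O(\varepsilon_p+h^2))$. Summing and using the Cauchy–Schwarz inequality gives

$$|P|=\frac{2A}{\sqrt3\,h^2}\big(1+O(d^{1/2})\big).$$

Take $h_\pm=d(1\pm C_1d^{1/2})$, with $C_1$ a sufficiently large constant. Spacing $h_+$ gives fewer than $N$ nodes and spacing $h_-$ gives more. The same holds if $\Sigma_h$ is enlarged by a set covered by $O(1/d)$ discs of radius $d$.

*Step 2: the exact number.* Sweep through the patches one after another with a coordinate segment. Use $Y_{h_-}$ on the swept part and $Y_{h_+}$ on the rest. Carry out Step 1 with the exceptional set formed by $\Sigma_{h_+}$, $\Sigma_{h_-}$ and the moving segment.

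Measuring deviations from $d$ instead of $h_\pm$ adds $O(d^{1/2})$ to each small deviation. Thus $\sum\varepsilon_p^2\lesssim1/d$ at every position of the segment. When the segment advances by $d$, the number of nodes changes by $O(1/d)$. At some position, therefore,

$$0\le N-|P|\lesssim1/d.$$

Choose $N-|P|$ nodes with $\varepsilon_p\le1/100$, at distance at least $10d$ from each other and from $\partial\mathcal S$. Add a node at one vertex of each of their cells. Every new node is at distance more than $0.55d$ from the others, and it changes only a bounded number of deviations. We now have $N$ nodes, and $\sum\varepsilon_p^2\lesssim1/d\lesssim\sqrt N$.

*Step 3: the links.* Add points of $\tilde{\mathcal S}\setminus\mathcal S$, each at distance at least $0.9d$ from all previous points, for as long as possible. Make the set generic by a tiny perturbation of the nodes off $\partial\mathcal S$, and take its Delaunay triangulation.

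Consecutive boundary nodes are joined by an edge. Indeed, every point of the disc having them as a diameter is within $0.8d$ of one of them, so that disc contains no other node. Keep the triangles inside the resulting boundary polygons, and replace the polygon edges by the nearby arcs of $\partial\mathcal S$.

The triangles have sides at least $d/2$ and circumradius at most $0.91d$. Their angles exceed $15^\circ$ for large $N$, so they are $4$-regular. The bound on $E$ follows from (5). $\square$

## 5. Lower bounds

From now on, assume that $K$ is not identically zero. Choose an interior point $x_0$ with $K(x_0)\ne0$. Fix $\rho$ so small that the closure of $U'=B(x_0,5\rho)$ lies in the interior of $\mathcal S$ and in a nearly Euclidean normal chart. We also require that $K$ has constant sign on $U'$ and that $|\int_{U'}K|\le\pi/6$. Put $U=B(x_0,4\rho)$.

### 5.1. Lattice fields

**Definition 4.** A *lattice field* on an open set is a square-integrable $\mathbb C$-valued one-form $\alpha$, given on the members of an open cover, whose curl is a finite measure. Its transition factors form a locally constant cocycle of sixth roots of unity. Its *strain* $e(x)$ is the distance from $\alpha(x)$ to the set of frames at $x$.

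The strain and the measure $|\operatorname{curl}\alpha|$ are single-valued. On a simply connected open set, $\alpha$ has a single-valued branch.

**Lemma 2.** *There is $c>0$ such that, for every finite set $Z\subset U$ and every lattice field on $U\setminus Z$,*

$$\|e\|_{L^2(U)}\sqrt{|Z|+1}+|\operatorname{curl}\alpha|(U\setminus Z)\ge c.$$

*Proof.* See the Appendix. $\square$

### 5.2. Distortion and defects

**Theorem 2.** *Suppose that $K\not\equiv0$ and that $N$ is large. Every $N$-node shield satisfies*

$$E\ge c\sqrt N,\qquad M\le CE.$$

*For each $\beta\ge2$ there is $c_\beta>0$ such that, for large $N$, every $\beta$-regular shield satisfies*

$$E\,(M+1)\ge c_\beta N.$$

*Proof.* If all three sides of a triangle are within $1\%$ of $d$, its angles are within $3^\circ$ of $60^\circ$. An interior node surrounded by such triangles has degree six. Hence $M\lesssim E$.

Fix $\beta\ge2$, on which constants may now depend. Call a triangle *bad* if it is not $\beta$-regular, and let $M_b$ be the number of bad triangles. The same observation gives $M_b\lesssim E$. The area of a triangle is at most a constant times the square of its longest side. So the bad triangles have total area $O(d^2E)$.

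Identify a triangle of the shield with a triangle of the lattice $d\Lambda$, respecting orientation, and continue the identification across edges. This *layout* is consistent around each node of degree six. Two layouts differ by a map

$$z\mapsto\omega^az+b,\qquad b\in d\Lambda.\tag{6}$$

On each $\beta$-regular triangle meeting $U'$, we define a Lipschitz map $y$ that sends each side to the corresponding lattice edge at constant speed. In normal coordinates, start with the affine map that matches the vertices. Its derivative is within $O(\max|d_{ij}/d-1|+d^2)$ of a rotation. By (G1), the required boundary values differ from it by an $O(d^2)$-Lipschitz function. Extend that function to the triangle, with a Lipschitz constant of the same order, and add it.

Put $\alpha=Dy$ on these triangles and $\alpha=0$ on the bad ones. This is a lattice field on $U'$ minus the defects. Its curl is supported on edges that separate a bad triangle from a regular one, and each such edge carries mass at most $d$. Therefore

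$$\|e\|_{L^2(U')}^2\lesssim d^2(E+1),\qquad|\operatorname{curl}\alpha|\le3dM_b.\tag{7}$$

Lemma 2 now gives

$$d\sqrt{(E+1)(M+1)}+dM_b\ge c.\tag{8}$$

For an arbitrary shield, take $\beta=2$. Since $M,M_b\lesssim E$, we obtain $d(E+1)\ge c$, and hence $E\ge c\sqrt N$. For a $\beta$-regular shield we have $M_b=0$, and (8) gives the last assertion. $\square$

**Remark 2.** A different common target $d'$ does not help. Suppose that the distortion relative to $d'$ is at most $\sqrt N$. Then all but $O(\sqrt N)$ triangles have sides within $1\%$ of $d'$, and comparison of areas gives $d'\lesssim d$. The proof above, with $d'$ in place of $d$, again bounds the distortion below by $c\sqrt N$.

**Remark 3.** The product inequality is sharp on closed surfaces. Take the $n$-node shield of Theorem 1 and subdivide each triangle regularly into $m^2$ triangles. Then $N\asymp m^2n$, $M\lesssim\sqrt n$ and $E\lesssim m^2\sqrt n$, so $E(M+1)\lesssim N$.

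### 5.3. Clusters of defects

By Theorem 2, a $\beta$-regular shield with $E=O(\sqrt N)$ has of order $\sqrt N$ defects. If these were spread evenly in small groups, the groups would be about $N^{1/4}$ links apart. The next theorem excludes this.

**Theorem 3.** *Suppose that $K\not\equiv0$, and let $\beta\ge2$. There is $c>0$, depending only on $\mathcal S$ and $\beta$, with the following property. For every $B\ge1$ and every integer $k\ge1$, there is $R$ such that, for all large $N$, every $\beta$-regular shield with $E\le B\sqrt N$ has at least $c\sqrt N/B$ defects $z$ for which $B(z,Rd)$ contains at least $k$ defects.*

*Proof.* See the Appendix. $\square$

Note that $c$ does not depend on $k$.

## 6. Optimal coverage

In this section $\mathcal S$ is closed. A closed surface in $\mathbb R^3$ has a point of positive curvature, so Section 5 applies. Put $\gamma=5/(18\sqrt3)$, and define the normalized excess of an $N$-point set by

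$$\Delta(P)=\frac{N^2}{A^2}\Big(H(P)-\frac{\gamma A^2}{N}\Big).$$

The next lemma adapts the hexagon inequality and its stability [4, 7] to a curved surface.

**Lemma 3.** *Suppose that $P$ has separation at least $c_0d$ and covering radius at most $d/c_0$. For large $N$, with constants depending also on $c_0$,*

$$c\sum_p\varepsilon_p^2-C\le\Delta(P)\le C\sum_p\varepsilon_p^2+C.$$

*Proof.* See the Appendix. $\square$

**Theorem 4.** *Let $\mathcal S$ be closed. For all large $N$,*

$$cN^{-3/2}\le H_N-\frac{5}{18\sqrt3}\,\frac{A^2}{N}\le CN^{-3/2}.$$

*Every minimizing configuration has between $c\sqrt N$ and $C\sqrt N$ non-hexagonal Voronoi cells.*

*Proof.* The upper bound on $H_N$ follows from Theorem 1 and Lemma 3.

Let $P$ be a minimizer, with covering radius $r$. We recall why Lemma 3 applies to $P$ (see also [6]). Adding a node at a farthest point lowers the cost by at least $cr^4$, even after another node has been removed. By optimality, removing any node raises the cost by at least $cr^4$.

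By averaging and packing, some node has a cell of area $O(d^2)$ and cost $O(d^4)$, and has another node within $O(d)$. Removing it costs $O(d^4)$, so $r\lesssim d$. Comparison of areas gives $r\gtrsim d$. Finally, if two nodes are at distance $\delta\le d$, removing one costs $O(\delta d^3)$. Hence $\delta\gtrsim d$.

Let $M'$ be the number of non-hexagonal cells. Each has $\varepsilon_p=1$, so Lemma 3 gives $M'\lesssim\sqrt N$.

Let $P'$ be a small generic perturbation of $P$ that preserves all pairs of neighbors and satisfies $\Delta(P')\le\Delta(P)+1$. Its Delaunay triangulation is a $\beta$-regular shield, with $\beta$ depending only on $\mathcal S$. Theorem 2, inequality (5) and Lemma 3 give

$$\sqrt N\lesssim E\lesssim\Delta(P)+C\lesssim\sqrt N.$$

This proves the lower bound on $H_N$. By Theorem 2, it also shows that this shield has $M\gtrsim\sqrt N$ defects.

Let $n_p$ refer to $P$ and $\deg p$ to $P'$, so that $\deg p\ge n_p$. Euler's formula gives

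$$\sum_p(\deg p-n_p)=\sum_p(6-n_p)-6\chi(\mathcal S)\le6M'+C.$$

A defect has either $n_p\ne6$ or $\deg p>n_p$. Thus $M\le7M'+C$, and $M'\gtrsim\sqrt N$. $\square$

**Remark 4.** The proof shows that Theorem 3 applies to the Delaunay triangulation of every minimizer, after a small perturbation if the minimizer is not generic. Its defects therefore form clusters as well.

## 7. Conclusions

On a fixed surface that is not flat, the least distortion of an $N$-node shield is of order $\sqrt N$. Among shields with triangles of controlled size and shape, this order requires of order $\sqrt N$ defects, and a design with fewer defects pays in inverse proportion. The same law gives the order of the second term of the optimal coverage cost on closed surfaces, and the order of the number of non-hexagonal cells.

We have not proved that the least distortion divided by $\sqrt N$ converges, nor that the clusters of Theorem 3 lie along curves. The construction suggests a limit described by a branched transport problem with a Read–Shockley cost. The results concern target formations and optimal configurations, and make no claim that a gradient control law reaches them.

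## Appendix. Proofs

### Proof of Lemma 2

Use normal coordinates at $x_0$, and write $|x|=\operatorname{dist}(x,x_0)$. Add to $Z$ the points of a square grid of spacing $r_0$ in $U$. The small constant $r_0$ is chosen at the end. Until then, no implied constant depends on $r_0$ or $Z$.

*Step 1: Whitney squares.* Take the maximal dyadic squares $Q$ whose Euclidean distance from $Z$ is at least $100r_Q$, where $r_Q$ is the side of $Q$. By maximality, that distance is at most $203r_Q$.

Write $Q\sim Q'$ if the concentric doubles $2Q$ and $2Q'$ meet. In that case the sides differ by a factor of at most two. Choose a smooth partition of unity $\psi_Q$ on $\mathbb R^2\setminus Z$, with $\psi_Q$ supported in $2Q$ and $|\nabla\psi_Q|\lesssim1/r_Q$ [23, Chapter VI].

We only use squares whose doubles meet $B(x_0,3\rho)$. They satisfy $r_Q\le r_0$. Let $B_Q$ be the geodesic disc of radius $20r_Q$ about the center of $Q$. For small $r_0$, these discs lie in $U\setminus Z$ and have bounded overlap. Moreover, $B_Q$ contains $2Q'$ whenever $Q'\sim Q$.

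Choose a point $z_Q\in Z$ nearest to $Q$, and put

$$\delta_Q=\max_{Q'\sim Q}|z_Q-z_{Q'}|\lesssim r_Q.$$

We claim that

$$\sum_Q\frac{\delta_Q^2}{r_Q^2}\lesssim|Z|.\tag{9}$$

Order $Z$ as $z_1,z_2,\dots$, always choosing next a point farthest from those already chosen. Let $t_j$ be the distance from $z_j$ to its predecessors, with $t_1=\infty$. The sequence $t_j$ is nonincreasing.

Suppose that $\delta_Q=|z_Q-z_{Q'}|>0$. Every point of $Z$ is within $\delta_Q/4$ of the initial segment $\{z_j:t_j>\delta_Q/4\}$. Choose points of this segment within $\delta_Q/4$ of $z_Q$ and of $z_{Q'}$, respectively. They are distinct, and the later one, $z_j$, satisfies

$$\delta_Q/4<t_j\le3\delta_Q/2.$$

Assign $Q$ to $j$. Then $r_Q\gtrsim t_j$, and $Q$ lies within $O(r_Q)$ of $z_j$. So only a bounded number of squares of each dyadic size are assigned to $j$. Their contributions to (9), each at most $16t_j^2/r_Q^2$, are bounded by a geometric series with sum $O(1)$. This proves (9).

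*Step 2: an averaged orientation.* Put

$$\eta_Q=\sum_{Q'\sim Q}\Big(\|e\|_{L^2(B_{Q'})}+|\operatorname{curl}\alpha|(B_{Q'})\Big).$$

Apply (2) to a branch of $\alpha$ in normal coordinates on $B_Q$. By (G1) and (G2), there is a frame field $a_Q$ on $B_Q$ such that $|\nabla a_Q|\lesssim r_Q$ and

$$\|\alpha-a_Q\|_{L^2(B_Q)}\lesssim\|e\|_{L^2(B_Q)}+|\operatorname{curl}\alpha|(B_Q)+r_Q^3.$$

Let $u_Q=a_Q^{\otimes6}$. If $Q\sim Q'$, the branches used on $B_Q$ and $B_{Q'}$ differ on $2Q\cup2Q'$ by a sixth root of unity, which disappears in the sixth power. Also, the ratio $a_Q/a_{Q'}$ has oscillation $O(r_Q^2)$ there. The $L^2$ estimates therefore give the pointwise bound

$$|u_Q-u_{Q'}|\lesssim\frac{\eta_Q}{r_Q}+r_Q^2\quad\text{on }2Q\cup2Q'.$$

Set $u=\sum\psi_Qu_Q$, so that $|u|\le1$, and put $G=|\nabla u|+1-|u|$. Since $\sum\nabla\psi_Q=0$, we obtain

$$G\lesssim\frac{\eta_Q}{r_Q^2}+r_Q\quad\text{on }Q\cap B(x_0,3\rho).\tag{10}$$

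*Step 3: holonomy.* Let $\Gamma$ be a smooth Jordan curve in $\{\rho<|x|<3\rho\}\setminus Z$ that surrounds $x_0$. By (G3) and the choice of $\rho$, transport around $\Gamma$ multiplies the sixth power of a frame by a number $\zeta$ with $|\zeta-1|\ge c$. Integrating the covariant derivative around $\Gamma$ gives

$$|\zeta-1|\,|u(x)|\le\int_\Gamma|\nabla u|\qquad(x\in\Gamma).$$

Either $|u|\ge1/2$ somewhere on $\Gamma$, or $1-|u|\ge1/2$ on all of $\Gamma$. In both cases,

$$\int_\Gamma G\ge c.\tag{11}$$

*Step 4: the choice of curves.* Define the Whitney extension

$$\varphi=\sum_Q|z_Q|\,\psi_Q.$$

It is constant on a punctured neighborhood of each point of $Z$, so it extends smoothly across $Z$ with zero gradient there. On $B(x_0,3\rho)$ it differs from $|x|$ by $O(r_0)$, and on $Q$ it satisfies $|\nabla\varphi|\lesssim\delta_Q/r_Q$.

Let $r_0$ be small and let $t\in(3\rho/2,5\rho/2)$ be a regular value. The level set $\{\varphi=t\}$ in $B(x_0,3\rho)$ is a compact smooth curve, possibly disconnected, that avoids $Z$. It separates the circles $|x|=\rho$ and $|x|=3\rho$. One of its components therefore surrounds $x_0$ and satisfies (11).

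By Sard's theorem, the coarea formula and (10),

$$c\le\int_{B(x_0,3\rho)}G\,|\nabla\varphi|\lesssim\sum_Q\eta_Q\frac{\delta_Q}{r_Q}+\sum_Qr_Q^3.$$

The last sum is $O(r_0)$. In the first, apply the Cauchy–Schwarz inequality and (9) to the strain terms, and use $\delta_Q\lesssim r_Q$ for the curl terms. By bounded overlap,

$$c\le C\Big(\|e\|_{L^2(U)}\sqrt{|Z|}+|\operatorname{curl}\alpha|(U\setminus Z)+r_0\Big).$$

Fix $r_0$ so that $Cr_0\le c/2$. The grid has then added only a bounded number of points to $Z$, and the lemma follows. $\square$

### Proof of Theorem 3

Constants may depend on $\beta$, but not on $B$ or $k$. Let $Z$ be the set of defects, and let $\alpha=Dy$ be the lattice field from the proof of Theorem 2. It has no curl off $Z$. We will remove most of the small clusters from this field and then apply Lemma 2.

*Step 1: a good scale.* Let $J$ be an integer to be chosen, put $s_j=100^jd$, and take $R=2\cdot100^J$. Call a defect *sparse* if $B(z,Rd)$ contains fewer than $k$ defects. Let $M_k$ be the number of defects that are not sparse.

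For $0\le j<J$, call a defect $z$ *$j$-isolated* if no defect lies at a distance in $(s_j,s_{j+1}]$ from $z$. A sparse defect fails to be $j$-isolated for at most $k$ values of $j$. The sets

$$U_j=\{x\in U':s_j<\operatorname{dist}(x,Z)<10s_j\}$$

are disjoint. By averaging and (7), there is an index $j$ for which at most $3kM/J$ sparse defects fail to be $j$-isolated and

$$\int_{U_j}e^2\lesssim\frac{d^2(E+1)}J.$$

Write $s=s_j$. Among the sparse $j$-isolated defects in $U$, choose a maximal family of *centers* at mutual distances greater than $s$. By isolation, these distances exceed $100s$. The closed discs of radius $s$ about the centers cover all sparse $j$-isolated defects in $U$, and each contains fewer than $k$ defects.

The annuli $A_z=\{2s<\operatorname{dist}(\cdot,z)<4s\}$ about the centers are disjoint subsets of $U_j$. Put $\eta_z=\|e\|_{L^2(A_z)}+s^3$. For fixed $J$ we have $Ns^6=o(d^2)$, so for large $N$,

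$$\sum_z\eta_z^2\lesssim\frac{d^2(E+1)}J.\tag{12}$$

*Step 2: removing clusters.* Work in normal coordinates at a center $z$. Cover $A_z$ by two sectors of angle $270^\circ$ that overlap in two sectors of angle $90^\circ$. Choose branches $y_1,y_2$ of the layout on them that agree on the first overlap.

By (2) and the Poincaré inequality, each branch is close to a rigid motion. Comparing on the first overlap, we may use the same rigid motion $m$ for both. On the respective sectors,

$$\|Dy_i-Dm\|_{L^2}+s^{-1}\|y_i-m\|_{L^2}\lesssim\eta_z.\tag{13}$$

On the second overlap, $y_2=\omega^ay_1+b$ as in (6). From (13) we get $s|\omega^a-1|\lesssim\eta_z$. If $\omega^a=1$, we also get $|b|\lesssim\eta_z$. Since $s\ge d$ and $b\in d\Lambda$, there is a constant $c_1>0$ such that $\eta_z\le c_1d$ forces $\omega^a=1$ and $b=0$.

In that case $y$ is single-valued on $A_z$. On $B(z,4s)$, replace it by $m+\xi(y-m)$. Here $\xi$ is a cutoff that vanishes on $B(z,5s/2)$, equals one outside $B(z,7s/2)$, and has $|\nabla\xi|\lesssim1/s$. The new lattice field has no curl and no singular point in this disc. By (13), the integral of its squared strain over the disc is $O(\eta_z^2)$.

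*Step 3: counting.* Make this replacement at every center with $\eta_z\le c_1d$. By (12), only $O((E+1)/J)$ centers remain, and the new field still has $\|e\|_{L^2(U)}^2\lesssim d^2(E+1)$. Since $M\lesssim E$, it has at most $M_k+Ck(E+1)/J$ singular points in $U$. Lemma 2 gives

$$(E+1)\Big(M_k+\frac{Ck(E+1)}J+1\Big)\ge cN.$$

We have $E+1\le2B\sqrt N$. Take $J=\lceil C_2kB^2\rceil$, with $C_2$ so large that $Ck(E+1)^2/J\le cN/2$. Then $M_k+1\ge c\sqrt N/(4B)$, which proves the theorem for large $N$. $\square$

### Proof of Lemma 3

*Step 1: reduction to polygons.* In normal coordinates at $p$, let $\Pi_p$ be the intersection of the half-planes $2\langle x,q\rangle\le|q|^2$, over the neighbors $q$ of $p$.

At a boundary point of the Voronoi cell, the distance to $p$ equals the distance to some neighbor and does not exceed the distance to any other. By (G1), $\max_q2\langle x,q\rangle/|q|^2=1+O(d^2)$ at every such point. The cell therefore lies between two copies of $\Pi_p$ scaled by $1\pm O(d^2)$.

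Rescale so that $A/N=1$. Let $a_p$ be the area of $\Pi_p$, and let $I_p=\int_{\Pi_p}|x|^2$. The true cells have total area $N$, and the errors just described sum to $O(1)$. Hence

$$\Delta(P)=\sum_p\big(I_p-\gamma(2a_p-1)\big)+O(1).\tag{14}$$

*Step 2: one polygon.* Consider a convex $n$-gon with the origin in its interior, with area $a$ and second moment $I$. Let $r_j$ be the distances from the origin to its vertices. Cut it into triangles with apex at the origin, with apex angles $\theta_j$ and areas $b_j$. Direct integration gives

$$I=\sum_j\frac{b_j^2}{F(\theta_j)}+\frac16\sum_jb_j(r_j-r_{j+1})^2,\qquad F(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$

By the Cauchy–Schwarz inequality,

$$I\ge\frac{a^2}{\sum_jF(\theta_j)}+\frac16\sum_jb_j(r_j-r_{j+1})^2.\tag{15}$$

On $(0,\pi)$ we have

$$F''(\theta)=-\frac{6\sin\theta\,(1-\cos\theta)}{(2+\cos\theta)^3}<0.$$

Thus $I\ge a^2/F_n$, where $F_n=nF(2\pi/n)$. The sequence $F_n$ increases to $2\pi$, and

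$$F_3=3\sqrt3,\quad F_4=6,\quad F_5=6.178\ldots,\quad F_6=1/\gamma=6.235\ldots,\quad F_7=6.258\ldots$$

Put

$$g_p=I_p-\gamma(2a_p-1)+\frac{n_p-6}{1000}.$$

The polygon $\Pi_p$ has at most $n_p$ sides. Minimizing over $a_p$ gives

$$g_p\ge\gamma^2(F_6-F_{n_p})+\frac{n_p-6}{1000}.$$

Since $\gamma^2=0.02572\ldots$, the right side exceeds $0.0004$ whenever $n_p\ne6$. For $n_p\ge8$, this uses only $F_{n_p}<2\pi$. The same lower bound on $g_p$ holds if $n_p=6$ and $\Pi_p$ has fewer than six sides.

In the remaining case,

$$g_p=(I_p-\gamma a_p^2)+\gamma(a_p-1)^2\ge0.$$

Strict concavity and $F''(\pi/3)<0$ give $\sum F(\theta_j)\le F_6-c\sum(\theta_j-\pi/3)^2$. If $g_p$ is small, (15) shows that $a_p-1$ and all $\theta_j-\pi/3$ are $O(\sqrt{g_p})$. The areas $b_j$ are then bounded below, by the separation of $P$, so the differences $r_j-r_{j+1}$ are also $O(\sqrt{g_p})$.

Hence the vertices of $\Pi_p$ are within $O(\sqrt{g_p})$ of those of a centered regular hexagon of area one. The neighbors of $p$ are the reflections of the origin in the sides of $\Pi_p$, so $\varepsilon_p^2\lesssim g_p$. This inequality is trivial when $g_p$ is bounded below, and thus it holds for every node.

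*Step 3: summation.* By (1) and (14), $\sum g_p\le\Delta(P)+C$. This proves the lower bound.

For the upper bound, consider first a node with $\varepsilon_p\le1/100$. Its term in (14) is a smooth nonnegative function of the six neighbor positions, and it vanishes at the regular position. It is therefore $O(\varepsilon_p^2)$. Every other node has $\varepsilon_p=1$ and contributes $O(1)$. $\square$

## References

1. M. Guinaldo, J. Sánchez-Moreno, S. Zaragoza, F. J. Mañas-Álvarez, Distributed multi-UAV shield formation based on virtual surface constraints, arXiv:2310.19681.
2. L. Krick, M. E. Broucke, B. A. Francis, Stabilisation of infinitesimally rigid formations of multi-robot networks, *Int. J. Control* 82 (2009).
3. J. Cortés, S. Martínez, T. Karatas, F. Bullo, Coverage control for mobile sensing networks, *IEEE Trans. Robot. Autom.* 20 (2004).
4. L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.
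5. P. M. Gruber, Optimal configurations of finite sets in Riemannian 2-manifolds, *Geom. Dedicata* 84 (2001).
6. P. M. Gruber, Optimum quantization and its applications, *Adv. Math.* 186 (2004).
7. D. P. Bourne, M. A. Peletier, F. Theil, Optimality of the triangular lattice for a particle system with Wasserstein interaction, *Comm. Math. Phys.* 329 (2014).
8. Y. Colin de Verdière, A. Marin, Triangulations presque équilatérales des surfaces, *J. Differential Geom.* 32 (1990).
9. M. J. Bowick, D. R. Nelson, A. Travesset, Interacting topological defects on frozen topographies, *Phys. Rev. B* 62 (2000).
10. A. R. Bausch et al., Grain boundary scars and spherical crystallography, *Science* 299 (2003).
11. A. Travesset, Ground state of a large number of particles on a frozen topography, arXiv:cond-mat/0601586.
12. A. Azadi, G. M. Grason, Emergent structure of multidislocation ground states in curved crystals, *Phys. Rev. Lett.* 112 (2014).
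13. R. Kabra et al., A linear-time construction on $\mathbb S^2$ achieving a sublinear energy gap on Smale's seventh problem, arXiv:2611.15783.
14. M. Lewicka, M. R. Pakzad, Scaling laws for non-Euclidean plates and the $W^{2,2}$ isometric immersions of Riemannian metrics, *ESAIM Control Optim. Calc. Var.* 17 (2011).
15. R. Kupferman, C. Maor, Riemannian surfaces with torsion as homogenization limits of locally-Euclidean surfaces with dislocation-type singularities, arXiv:1410.2909.
16. W. T. Read, W. Shockley, Dislocation models of crystal grain boundaries, *Phys. Rev.* 78 (1950).
17. G. Lauteri, S. Luckhaus, An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity, arXiv:1608.06155.
18. Q. Xia, Optimal paths related to transport problems, *Commun. Contemp. Math.* 5 (2003).
19. G. Friesecke, R. D. James, S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, *Comm. Pure Appl. Math.* 55 (2002).
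20. S. Müller, L. Scardia, C. I. Zeppieri, Geometric rigidity for incompatible fields, and an application to strain-gradient plasticity, *Indiana Univ. Math. J.* 63 (2014).
21. G. Leibon, *Random Delaunay triangulations, the Thurston–Andreev theorem, and metric uniformization*, Ph.D. thesis, University of California, San Diego, 1999.
22. R. Dyer, H. Zhang, T. Möller, Surface sampling and the intrinsic Voronoi diagram, *Comput. Graph. Forum* 27 (2008).
23. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
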